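\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\snr}{\mathtt{SNR}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{How Many Resources Are Enough? On the Outage Limit of Predictive Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a calibrated outage predictor and enough resources, a user can meet a reliability target by adopting it as the classification threshold. This guarantee presumes a channel history for every resource. We determine what remains of it when the radio can sound only one resource per slot. For any number of independent Rayleigh resources with Clarke's Doppler spectrum, we find the exact high-SNR exponent of the minimum outage probability over all predictors, allocation rules and adaptive sounding strategies, at every multiplexing gain. The exponent stays bounded even with infinitely many resources. At a fixed rate, selection multiplies the diversity order by at most $1+c_\star/\beta$, where $\beta$ is the normalized Doppler bandwidth and $c_\star$ is an explicit constant between $0.252$ and $0.255$. This factor is attained, up to an additive $O(\sqrt\beta)$, once there are $1+0.56/\beta$ resources. We give a formula of the same accuracy for every smaller pool. Greedy allocation with a calibrated predictor and a suitable fixed pilot schedule is optimal in the exponent, so adaptive sounding adds no diversity. In slow fading, round-robin sounding is strictly suboptimal but obtains more than $98\%$ of the limit.
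\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ow} reliable can a link become if a predictor is allowed to choose its channel? Can a user who needs fewer outages always obtain them by asking for more resources?

Raina \emph{et al.}~\cite{raina} studied a user who accepts the first resource whose predicted outage probability (OP) is at most a threshold $q_{th}$. They showed that, under perfect calibration, the OP in the infinite-resource limit is at most $q_{th}$. They also observed that recalibration supplies no new information about future channel states. This leaves the question of how much information is available, and how much reliability it can buy.

The information comes from pilots. A radio with one receive chain sounds one resource at a time, so a larger pool means a poorer history for each member. The radio could cycle through the pool, concentrate on a few resources, or abandon those that look bad and search for better ones. Because a band-limited channel has unbounded memory, all of these choices interact over long periods. In this paper we optimize over all of them. We find that the attainable diversity is limited by the number of pilots per coherence time, and we identify the constant in this limit.

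\subsection{Related Work}
\subsubsection{Outage Prediction for Resource Allocation}
The greedy system and an outage loss function for machine learning (ML) predictors were introduced in~\cite{simmons}, and calibration was studied in~\cite{raina}. Molaei \emph{et al.}~\cite{molaei} treat users who need several resources. Their lower bound on the OP uses an oracle that knows the future, and it vanishes as the pool grows. These works do not charge for channel histories.

\subsubsection{Selection With Imperfect Channel Knowledge}
Selection based on one outdated estimate has diversity order one~\cite{vicario}. The closest result to ours is due to Michalopoulos \emph{et al.}~\cite{michalopoulos}. When all $n$ Rayleigh branches are sounded in every slot and predicted from the infinite past, they obtain diversity $1+(n-1)(1-\beta)$, which is unbounded in $n$. The exponent $1-\beta$ comes from Szeg\H{o}'s prediction formula, as does Lapidoth's capacity pre-log~\cite{lapidoth}. Sequential sounding with prescribed training patterns is analyzed in~\cite{kristem,psomas}. For \emph{rate}, it is known that training only some of the branches can be best~\cite{ratnam}, and the expression $m(1-m\beta)$ below parallels the noncoherent degrees of freedom in~\cite{zhengtse02}. We know of no earlier outage converse that covers arbitrary sounding of band-limited channels.

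\subsubsection{Mathematical Tools}
Extrapolation errors that are fractional powers of the noise level appear in~\cite{demanet,batenkov}. Our treatment of discrete samples follows the idea of constrained equilibrium measures~\cite{rakhmanov,dragnev}. Constructing entire functions from singular weights is a standard method in sampling theory~\cite{berndtsson}. Our change of measure is in the spirit of the lower bound of Gong and Sellke~\cite{gong} for infinitely many static bandit arms.

\subsection{Contributions}
\begin{enumerate}
\item We show that the high-SNR error exponent for predicting a Clarke channel from irregular noisy pilots is given by a convex variational problem (Theorem~\ref{thm:pred}).
\item We obtain the exact diversity--multiplexing tradeoff over all adaptive policies, for finite and infinite pools. Calibrated greedy allocation is optimal (Theorem~\ref{thm:dmt}).
\item For fixed rates and all integer multiplexing gains, we solve the resulting scheduling problem explicitly, up to an additive error that vanishes in slow fading (Theorem~\ref{thm:value}). This gives the ceiling $1+c_\star/\beta$.
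\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:method} explains the method, Section~\ref{sec:results} gives numerical values, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}
\subsection{Channel Model for a Resource}
There are $n\in\{1,2,\dots,\infty\}$ resources. We index time by \emph{age}: $h_j(x)$ is the gain of resource $j$ at $x$ slots before the packet starts. The $h_j$ are independent, stationary, circularly symmetric Gaussian processes with autocorrelation $J_0(\xi x)$ at every lag $x$.\footnote{This is Clarke's model itself. The data generator of~\cite{raina} redraws its phase increments at each step and matches this autocorrelation at lag one. Our results are not claims about that generator.} Their spectral density is
\[
S(\omega)=\frac1{\pi\sqrt{\xi^2-\omega^2}},\qquad |\omega|<\xi=\pi\beta .
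\]
Here $\beta=2f_DT_s\in(0,1)$, where $f_D$ is the maximum Doppler shift and $T_s$ is the slot duration.

The packet lasts $l$ slots and sees the gains $X_j=(h_j(0),\dots,h_j(1-l))$. Their covariance $\Sigma_0$ is nonsingular. As in~\cite{raina}, resource $j$ is in outage when $X_j$ lies in
\[
\cO=\Big\{x\in\mathbb C^l:\sum_t\log_2(1+\snr|x_t|^2)<\gamma_{th}\Big\}.
\]
We take $\gamma_{th}=\gamma_0+r\log_2\snr$, with $\gamma_0>0$ and $0\le r<l$. A fixed rate corresponds to $r=0$. A single resource has diversity order $\kappa=l-r$.

\subsection{Sounding and Allocation Policies}
A policy starts at any finite age $T$, which may depend on $\snr$. At each age $s=T,\dots,1$ it picks one resource $j$ and observes
\[
Y_s=h_j(s)+\snr^{-1/2}w_s ,
\]
where the $w_s$ are independent $\mathcal{CN}(0,1)$ noise samples. It then selects a resource $J$. Every choice may depend on all earlier observations and on private randomness. This class includes every ML predictor, recalibration method and allocation rule that operates on the pilots. Define
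\[
P_n^{\min}=\inf_{\text{policies}}\mathbb P[X_J\in\cO],\qquad
d_n(r)=\lim_{\snr\to\infty}\frac{-\ln P_n^{\min}}{\ln\snr}.
\]
We write $\Sigma(\cS)$ for the conditional covariance of $X_j$ given pilots at a finite set of ages $\cS$.

\subsection{Greedy Resource Allocation}
Suppose that resources $1,\dots,m$ are sounded on a fixed schedule. Let $Q_j$ be the conditional probability that $X_j\in\cO$ given the pilots of resource $j$. This predictor is perfectly calibrated. The greedy rule of~\cite{raina,simmons} takes the first $j\le m$ with $Q_j\le q_{th}$. If there is none, it takes resource $m+1$, which needs no pilots.

\section{On the Impact of Shared Pilots}\label{sec:main}
\subsection{Pilot Profiles}
We measure age in units of
\[
H=\frac{\ln\snr}{\pi^2\beta}\quad\text{slots},
\]
and pilot density in units of the Nyquist rate $\beta$. A \emph{profile} is a bounded measurable function $\rho\ge0$ with compact support in $[0,\infty)$. A finite set of ages $\cS$ has the profile $\rho_\cS$ that equals $1/\beta$ on $\bigcup_{s\in\cS}[(s-\frac12)/H,(s+\frac12)/H)$ and is zero elsewhere.

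Let $U_\rho$ be the minimizer, over $U:\mathbb R\to[0,1]$, of
\begin{equation}\label{eq:energy}
\frac18\iint\frac{(U(x)-U(y))^2}{(x-y)^2}\,dx\,dy+\int\big[U+\rho(1-U)\big]dx .
\end{equation}
It is unique and continuous (Lemma~\ref{lem:U}). Put
\[
\Lambda(\rho)=U_\rho(0)\in[0,1].
\]
A finite family of at most $m$ profiles is \emph{$m$-admissible} if $\sum_j\rho_j\le1/\beta$. This expresses the budget of one pilot per slot.

\subsection{Main Results}
The first theorem identifies $\Lambda$ as the prediction exponent of a schedule.

\begin{thm}\label{thm:pred}
(a) For all large $\snr$ and every finite $\cS$,
\[
\lambda_{\min}(\Sigma(\cS))\ge(\ln\snr)^{-C}\,\snr^{-\Lambda(\rho_\cS)} .
\]
The constant $C$ and the required $\snr$ depend only on $\beta$ and $l$.

(b) Let $\rho$ be a profile. Suppose that sets $\cS=\cS(\snr)$ satisfy
\begin{equation}\label{eq:density}
\liminf_{\snr\to\infty}\frac{|\cS\cap HI|}{\beta H}\ge\int_I\rho
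\end{equation}
for every bounded interval $I$. Then $\tr\Sigma(\cS)\le\snr^{-\Lambda(\rho)+o(1)}$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:pred}.\end{IEEEproof}

The next theorem converts prediction accuracy into reliability. Let $g(\lambda)=\lfloor\kappa\rfloor\lambda+\min\{\kappa-\lfloor\kappa\rfloor,\lambda\}$.

\begin{thm}\label{thm:dmt}
For every $n\le\infty$, the limit $d_n(r)$ exists and
\begin{equation}\label{eq:dmt}
d_n(r)=\kappa+\sup\sum_jg(\Lambda(\rho_j)),
\end{equation}
where the supremum is over $(n-1)$-admissible families. For large $\snr$, uniformly in $n$ and $T$, every policy has OP at least
\begin{equation}\label{eq:uniform}
\snr^{-d_n(r)}\exp\!\big(-C(\ln\snr)^{2/3}(\ln\ln\snr)^3\big).
\end{equation}
Every exponent below $d_n(r)$ is achieved by a fixed schedule and the calibrated greedy rule with $q_{th}=\snr^{-d_n(r)}$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:dmt}.\end{IEEEproof}

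Thus the prescription of~\cite{raina}, to set the threshold at the target OP, loses no diversity against any other policy. For integer $r$, formula~\eqref{eq:dmt} becomes
\begin{equation}\label{eq:integer}
d_n(r)=(l-r)\big(1+D_{n-1}(\beta)\big),
\end{equation}
where $D_m(\beta)$ is the supremum of $\sum_j\Lambda(\rho_j)$ over $m$-admissible families. For any $r$, it gives $d_n(r)\le\kappa+\lceil\kappa\rceil D_{n-1}(\beta)$.

To evaluate $D_m$, define
\[
K(x)=\sqrt{1+\tfrac1x}\ \ (x>0),\qquad
p(x)=\tfrac2\pi\sqrt{\tfrac{1-x}x}\ \ (0<x<1),
\]
both being zero elsewhere. There is a positive nonincreasing probability density $\nu$ on $(0,\infty)$ with
\begin{equation}\label{eq:volterra}
\int_0^xK(x-a)\nu(a)\,da=1\qquad(x>0);
\end{equation}
see Appendix~\ref{app:prelim}. Let $N$ be its distribution function, and put
\[
\Delta(\mu)=\int_0^1\min\{N(x),\mu\}\,p(x)\,dx,\qquad c_\star=\Delta(\infty).
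\]

\begin{thm}\label{thm:value}
For every $\beta\in(0,1)$ and $1\le m\le\infty$,
\begin{equation}\label{eq:value}
\frac{\Delta(m\beta)}\beta-\sqrt{\frac\beta{\nu(1)}}\le D_m(\beta)\le\frac{\Delta(m\beta)}\beta .
\end{equation}
The constants satisfy $N(1)\le7/(4\pi)<0.56$ and
\begin{equation}\label{eq:cstar}
0.252<\frac{112}{45\pi^2}\le c_\star\le\frac{88}{35\pi^2}<0.255 .
\end{equation}
If $m<1/\beta$, round-robin sounding of $m$ resources gives $D_m(\beta)\ge m(1-m\beta)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:value}.\end{IEEEproof}

Since $\Delta(\mu)=c_\star$ for $\mu\ge N(1)$, Theorems~\ref{thm:dmt} and~\ref{thm:value} give the following limit.

\begin{corollary}\label{cor:ceiling}
For integer $r$ and any number of resources,
\[
d_n(r)\le(l-r)\Big(1+\frac{c_\star}\beta\Big).
\]
If $n\ge1+0.56/\beta$, the two sides differ by at most $(l-r)\sqrt{\beta/\nu(1)}$.
\end{corollary}

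This restricts the confidence that a trustworthy predictor can report. Suppose that the score attached to the selected resource is perfectly calibrated. Its mean is then the OP, so it obeys~\eqref{eq:uniform}. Now take $q_{th}=\snr^{-d}$ with $d>d_\infty(r)$. Outages with a score at most $q_{th}$ have probability at most $q_{th}$, which is negligible compared with~\eqref{eq:uniform}. The target is therefore missed, and almost all outages occur when the rule has to take a resource that it did not accept. Enlarging the pool does not change this.

\section{Methodology}\label{sec:method}
\subsection{From Pilots to a Variational Problem}
Prediction is poor when some band-limited function is large during the packet but below the noise at every pilot. The logarithm of its modulus is subharmonic. On the time scale $H$, the extremal such function has squared envelope $\snr^{-U_\rho}$. The constraint $U_\rho\ge0$ reflects the channel power, and $U_\rho\le1$ reflects the noise floor.

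\subsection{The Optimal Schedule}
The schedule behind Theorem~\ref{thm:value} drops resources one by one as the packet approaches. A resource dropped at scaled age $a$ has a profile close to $K(x-a)$. It is sounded near the Nyquist rate in the distant past and much faster just before it is dropped. Equation~\eqref{eq:volterra} spaces the dropping times so that the budget is exactly used. The converse rests on an inequality for windows of unit length (Lemma~\ref{lem:window}), which is linear in the profile and can be summed over resources.

\subsection{Adaptive Sounding}
Conditioning every resource to fail is too costly when the pool is large. We instead condition a resource to fail only after it has received enough recent pilots. Few resources can reach that stage, and the others remain almost as risky as an unsounded one.

\section{Numerical Results}\label{sec:results}
Table~\ref{tab:values} evaluates the round-robin lower bound and the upper bound in~\eqref{eq:cstar}. No simulation is involved.

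\begin{table}[h]
\centering
\caption{Bounds on $d_n(0)/l$, valid for every $n>m$}\label{tab:values}
\begin{tabular}{|c|c|c|c|}\hline
$\beta$ & $m$ & Round robin & Upper bound, any policy\\\hline
$0.1$ & 5 & 3.50 & 3.55\\
$0.05$ & 10 & 6.00 & 6.10\\
$0.1/\pi$ & 16 & 8.85 & 9.01\\
$0.01$ & 50 & 26.00 & 26.48\\\hline
\end{tabular}
\end{table}

The third row uses the displacement $\xi=0.1$ of~\cite{raina}. With $l=1$, seventeen resources give diversity $8.85$, and infinitely many cannot give more than $9.01$. If every resource had its own pilot in every slot, one hundred resources would give about $96.8$~\cite{michalopoulos}. As $\beta\to0$, the best round-robin value is asymptotic to $1/(4\beta)$. By~\eqref{eq:cstar}, this is between $98.1\%$ and $99.2\%$ of the optimum.

\section{Conclusion}\label{sec:conclusion}
When resources share one pilot per slot, the diversity of predictive allocation saturates at a level set by the Doppler bandwidth. We determined this level, showed that adaptive sounding cannot raise it, and showed that calibrated greedy allocation reaches it.

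The results concern high-SNR exponents for independent resources with a known spectrum. They leave room for adaptive sounding to help at moderate SNR. Other open cases are correlated resources, pilots that combine several resources, and an explicit evaluation of~\eqref{eq:dmt} at noninteger $r$.

\appendices
\section{Preliminaries}\label{app:prelim}
Throughout, $L=\frac12\ln\snr$ is large, so that $L/H=\pi^2\beta/2$. Positive constants $c,C$ depend only on $\beta,l,r,\gamma_0$. Lebesgue spaces are written $\mathrm L^q$.

\subsection{Existence of $\nu$}
A Stieltjes function is a nonnegative constant plus the Laplace transform of a locally integrable completely monotone function. If $f\not\equiv0$ is a Stieltjes function, so is $1/(sf(s))$~\cite[Chs.~6--7]{schilling}.

The function $K=\exp(\frac12\ln(1+1/x))$ is completely monotone. Its Laplace transform satisfies $s\hat K(s)\to\infty$ as $s\to\infty$ and $s\hat K(s)\to1$ as $s\to0$. Hence $1/(s\hat K(s))$ is the Laplace transform of a completely monotone probability density $\nu$. This density solves~\eqref{eq:volterra}.

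\subsection{Harmonic Extensions}
For bounded continuous $V$ on $\mathbb R$, define the distribution
\[
\cL V(x)=\tfrac12\,\mathrm{p.v.}\!\int\frac{V(x)-V(y)}{(x-y)^2}\,dy .
\]
If $V'\in\mathrm L^q$ for some $1<q<\infty$, then $\cL V=\frac\pi2\cH V'$, where $\cH$ is the Hilbert transform with kernel $1/(\pi x)$.

We extend $V$ to $\mathbb C$ by its Poisson integral in each half-plane. Its Riesz measure $\frac1{2\pi}\nabla^2V$ is carried by $\mathbb R$ and equals $-\frac2{\pi^2}\cL V$. In particular, $V$ is subharmonic across any open interval on which $\cL V\le0$.

A subharmonic function on $\mathbb C$ that is bounded above is constant. Applying this to $\max\{Z,0\}$ gives the following principle.

\smallskip\noindent\textbf{(P)} Let $Z$ be continuous and bounded above on $\mathbb C$, and subharmonic near each point where it is positive. If $Z\le0$ somewhere, then $Z\le0$ everywhere.

\begin{lemma}\label{lem:U}
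The minimizer $U=U_\rho$ exists and is unique. It is continuous, tends to zero at infinity, and has $U'\in\mathrm L^q$ for $1<q<\infty$. Almost everywhere,
\begin{equation}\label{eq:EL}
\rho\one_{\{U<1\}}-1\le\cL U\le\rho-\one_{\{U>0\}} .
\end{equation}
If $U(x_0)=0$ at a real point $x_0$, then
\begin{equation}\label{eq:zero}
\tfrac12\int U(y)(y-x_0)^{-2}\,dy\le1 .
\end{equation}
If $\rho\le1/\beta$, then for $z,z'\in\mathbb C$ with $|z-z'|\le\delta\le1$,
\begin{equation}\label{eq:modulus}
|U(z)-U(z')|\le C\delta\ln(2/\delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
A minimizing sequence is bounded in $\mathrm L^1$ and in the Sobolev space of order $1/2$. Lower semicontinuity gives a minimizer, and strict convexity gives uniqueness.

Replace the last integrand in~\eqref{eq:energy} by $U_++\rho(1-U)_+$. Truncation to $[0,1]$ increases no term, so $U$ minimizes the new functional without constraints. One-sided derivatives in the directions $\pm\chi$, for test functions $\chi\ge0$, give~\eqref{eq:EL}.

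Thus $\cL U$ is bounded and has an integrable positive part. For a smooth cutoff $\chi$, we have $\int\chi(x/R)\cL U\,dx=O(1/R)$, because $U\in\mathrm L^1$. Hence the negative part is also integrable. Boundedness of $\cH$ on $\mathrm L^q$ now gives $U'\in\mathrm L^q$. So $U$ is uniformly continuous and tends to zero.

For $y>0$, the derivative $\partial_yU(x+iy)$ is the Poisson integral of $-\frac2\pi\cL U\le\frac2\pi$. If $U(x_0)=0$, then $U(x_0+iy)/y\le2/\pi$. Letting $y\downarrow0$ in the Poisson formula gives~\eqref{eq:zero}.

If $\rho\le1/\beta$, then $|\partial_yU|\le C$. Interior estimates for harmonic functions give $|\partial_x\partial_yU|\le C/y$, and $|\partial_xU|\le C$ for $y\ge1$. Hence $|\nabla U|\le C\ln(2/y)$ for $0<y\le1$, which gives~\eqref{eq:modulus}.
\end{IEEEproof}

\subsection{The Window Inequality}
Put $M=\frac\pi2p$. The boundary values of $1-\sqrt{1-1/z}$, which is the Cauchy transform of $M/\pi$, show that
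\begin{equation}\label{eq:hilbert}
\cH M(x)=\begin{cases}1,&0<x<1,\\ 1-\sqrt{1-1/x},&x\notin[0,1].\end{cases}
\end{equation}

\begin{lemma}\label{lem:window}
For every profile $\rho$ and every real $x$,
\begin{equation}\label{eq:window}
U_\rho(x)\le\int_0^\infty\!\nu(a)\int_0^1p(t)\rho(x-a+t)\,dt\,da .
\end{equation}
In particular, $U_\rho=0$ on $(-\infty,-1]$.
\end{lemma}
\begin{IEEEproof}
For bounded $V$ with $V'\in\mathrm L^3$, define
\[
\mathcal TV(x)=V(x)+\int_0^\infty(K(t)-1)V'(x-t)\,dt .
\]
The integral converges because $K-1\in\mathrm L^{3/2}(0,\infty)$. We have $\int p\,\cL V=-\int V'\cH M$. Inserting~\eqref{eq:hilbert} and integrating by parts on $(1,\infty)$ gives
\begin{equation}\label{eq:identity}
\mathcal TV(0)=\int_0^1p\,\cL V\,dx+\int_1^\infty V\,dG,
\end{equation}
where $G(x)=\sqrt{1-1/x}$ is a distribution function on $(1,\infty)$.

Let $U=U_\rho$. We claim that
\begin{equation}\label{eq:claim}
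\mathcal TU(x)\le\int_0^1p(t)\rho(x+t)\,dt .
\end{equation}
The argument does not use the location of the support of $\rho$, so we may take $x=0$. If $U>0$ on $[0,1]$, then $\cL U\le\rho-1$ there. Since $\int U\,dG\le1$, the claim follows from~\eqref{eq:identity}.

Otherwise, let $x_0$ be the first zero of $U$ in $[0,1]$, and put $V=U\one_{(-\infty,x_0]}$. Then $V'\in\mathrm L^3$, $\mathcal TV(0)=\mathcal TU(0)$ and $\int V\,dG=0$. For $x>x_0$ we have $\cL V(x)\le0$. For $0<x<x_0$, \eqref{eq:EL} and~\eqref{eq:zero} give
\[
\cL V(x)=\cL U(x)+\tfrac12\int_{x_0}^\infty\frac{U(y)\,dy}{(y-x)^2}\le(\rho(x)-1)+1 .
\]
Hence $\cL V\le\rho$ on $(0,1)$, and~\eqref{eq:identity} proves~\eqref{eq:claim}.

By~\eqref{eq:volterra}, the convolution of $\nu$ and $K-1$ on $(0,\infty)$ is $1-N$. Fubini's theorem and an integration by parts give
\begin{align*}
\int_0^\infty\!\nu(a)\mathcal TU(x-a)\,da
&=\int_0^\infty\!\nu(a)U(x-a)\,da\\
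&\quad+\int_0^\infty\!(1-N(a))U'(x-a)\,da\\
&=U(x).
\end{align*}
Together with~\eqref{eq:claim}, this proves~\eqref{eq:window}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}
\subsection{Duality}
Each $\zeta$ in the closed linear span of a process $h$ corresponds to an entire function $f$ with $f(x)=\mathbb E[h(x)\bar\zeta]$. It has the form
\[
f(z)=\int Fe^{i\omega z}S\,d\omega,\qquad \|f\|^2:=\int|F|^2S\,d\omega=\mathbb E|\zeta|^2 .
\]
By Cauchy--Schwarz, $|f(z)|\le\|f\|e^{\xi|\operatorname{Im}z|}$. Conversely, $S$ is bounded below on its band. By the Paley--Wiener theorem, every square-integrable entire function of exponential type at most $\xi$ therefore occurs, with $\|f\|\le C\|f\|_{\mathrm L^2}$.

In the span of the process and the pilot noises, the variables orthogonal to the pilots are exactly
\begin{equation}\label{eq:complement}
\zeta-e^L\sum_{s\in\cS}\overline{f(s)}\,w_s .
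\end{equation}
The conditional variance of $h(t)$ is the squared norm of its projection onto this space. It therefore equals
\begin{equation}\label{eq:dual}
\max\Big\{|f(t)|^2:\|f\|^2+e^{2L}\sum_{s\in\cS}|f(s)|^2\le1\Big\}.
\end{equation}
Conditioning also on $h(t')$ adds the constraint $f(t')=0$.

For a packet age $t\in\{0,\dots,1-l\}$, let $v_t$ be the variance of $h(t)$ given the pilots and the other packet gains. Then
\begin{equation}\label{eq:precision}
\lambda_{\min}(\Sigma)^{-1}\le\tr\Sigma^{-1}=\sum_t1/v_t .
\end{equation}
Let $\Pi_t$ be the polynomial of degree $l-1$ that equals one at $t$ and zero at the other packet ages.

\subsection{Part (a)}
Write $U=U_{\rho_\cS}$, $\Lambda=U(0)$ and
\[
u(z)=\xi|\operatorname{Im}z|-LU(z/H).
\]
Its Riesz measure has density $\beta(1+\cL U)(x/H)\ge0$ on $\mathbb R$. Let $\cS_1$ consist of those $s\in\cS$ for which $U(x/H)<1$ throughout $[s-\frac12,s+\frac12]$. By~\eqref{eq:EL}, the density is at least one on these intervals. By Lemma~\ref{lem:window}, for $x\le-2$,
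\[
\cL U(x)\ge-\tfrac12\int_{-1}^\infty(y-x)^{-2}dy\ge-\tfrac12 .
\]
So the density is at least $\beta/2$ on $[-3H,-2H]$.

Define
\begin{align*}
E(z)&=\ln|z|-\int_{-1/2}^{1/2}\ln|z-x|\,dx,\\
\psi(z)&=u(z)+\sum_{s\in\cS_1}E(z-s)-\frac{l+2}H\int_{-3H}^{-2H}\!\ln|z-x|\,dx .
\end{align*}
The density bounds show that $\psi$ is subharmonic once $(l+2)/H\le\beta/2$. We have $E(z)\le C/(1+|z|^2)$ everywhere and $|E(z)|\le C/|z|^2$ for $|z|\ge1$. The average of $\ln|z-x|$ over $[-3H,-2H]$ is at least $\ln(1+|z|)-C$. With~\eqref{eq:modulus}, these facts give, for each packet age $t$,
\begin{align*}
\psi(z)&\le u(z)-(l+2)\ln(1+|z|)+C,\\
\psi(t)&\ge-L\Lambda-C\ln L .
\end{align*}

We use the one-variable Ohsawa--Takegoshi theorem~\cite{ot}: if $\psi$ is subharmonic on $\mathbb C$ and $\psi(t)>-\infty$, there is an entire $f_1$ with $f_1(t)=1$ and
\[
\int_{\mathbb C}\frac{|f_1|^2e^{-2\psi}}{(1+|z-t|^2)^2}\,dA\le Ce^{-2\psi(t)},
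\]
where $C$ is absolute. The weight is not integrable at the points of $\cS_1$, so $f_1$ vanishes there. For $f=\Pi_tf_1$, the mean value inequality on discs of radius $\frac12$ gives
\[
|f(z)|\le\frac{L^Ce^{L\Lambda}}{1+|z|}\exp\Big(\sup_{|z'-z|\le1/2}u(z')\Big).
\]
Thus $f$ has type at most $\xi$, and $\|f\|\le L^Ce^{L\Lambda}$.

If $s\in\cS\setminus\cS_1$, then $U(x/H)=1$ for some $x$ within $\frac12$ of $s$. By~\eqref{eq:modulus}, the supremum above at $z=s$ is at most $-L+C\ln L$. Hence $e^{2L}\sum_\cS|f(s)|^2\le L^Ce^{2L\Lambda}$. Since $f(t)=1$, \eqref{eq:dual} gives $v_t\ge L^{-C}e^{-2L\Lambda}$. Now apply~\eqref{eq:precision}.

\subsection{Part (b)}
We use the following compactness theorem~\cite[Thm.~4.1.9]{hormander}. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $\mathrm L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup u_L(z_L)\le u(z)$ whenever $z_L\to z$.

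Let $f_L$ attain~\eqref{eq:dual} for a packet age $t$, and set
\[
u_L(z)=L^{-1}\ln|f_L(Hz)|\le\tfrac2\pi|\operatorname{Im}z| .
\]
Since $t/H\to0$, it suffices to show that every subsequential limit $u$ satisfies $u(0)\le-U(0)$, where $U=U_\rho$. Put $u^*=\frac2\pi|\operatorname{Im}z|-U$, fix $\theta>0$, and let
\[
Z=(u-u^*-\theta)_+\le(U-\theta)_+ .
\]
This function is subharmonic off $\mathbb R$. It vanishes near the real zeros of $U$ and near infinity. We show that it is also subharmonic near any real $x_0$ with $U(x_0)>0$.

Take a disc $B$ about $x_0$, of radius $\eta\le\theta L/(4H)$, with $U>0$ on its real diameter. Let $\ell_L$ be the Lagrange polynomial interpolating $f_L$ at the $k$ points of $\cS\cap HB$, with $\ell_L=0$ if $k=0$. These points are distinct integers, and $|f_L|\le e^{-L}$ at each. So on $HB$,
\[
|\ell_L|\le e^{-L}\sum_{i=1}^k\frac{(2\eta H)^{k-1}}{(i-1)!\,(k-i)!}
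\le e^{-L+4\eta H}\le e^{(\theta-1)L}.
\]
Pass to a subsequence along which $L^{-1}\ln|(f_L-\ell_L)(Hz)|$ converges on $B$ to some $\tilde u$, possibly identically $-\infty$. The bound on $\ell_L$ gives
\[
\max\{u,\theta-1\}=\max\{\tilde u,\theta-1\}
\]
almost everywhere on $B$. Both sides are subharmonic, so equality holds everywhere on $B$. As $u^*\ge-1$, it follows that $Z=(\tilde u-u^*-\theta)_+$ on $B$.

If $\tilde u\equiv-\infty$, then $Z=0$ on $B$. Otherwise, since $f_L-\ell_L$ vanishes on $\cS\cap HB$, \eqref{eq:density} shows that the Riesz measure of $\tilde u$ is at least $\frac2{\pi^2}\rho\,dx$. On $B$, the Riesz measure of $u^*$ is $\frac2{\pi^2}(1+\cL U)\,dx\le\frac2{\pi^2}\rho\,dx$, by~\eqref{eq:EL}. Hence $\tilde u-u^*$ and $Z$ are subharmonic on $B$.

Thus $Z$ is bounded and subharmonic on $\mathbb C$, so it is identically zero. Letting $\theta\downarrow0$ completes the proof.\hfill\IEEEQED

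\section{Proof of Theorem~\ref{thm:dmt}}\label{app:dmt}
Let $d$ denote the right side of~\eqref{eq:dmt}. It is finite by~\eqref{eq:value}, whose proof does not use this appendix.

\subsection{Achievability}
Fix an admissible family $\rho_1,\dots,\rho_m$ with $m<n$. Split the ages into blocks of $\lfloor\sqrt H\rfloor$ slots. In each block, assign $\lfloor\beta\int_{\rm block}\rho_j(x/H)\,dx\rfloor$ slots to resource $j$. Admissibility makes this possible, and the resulting sets satisfy~\eqref{eq:density}. Write $\Lambda_j=\Lambda(\rho_j)$. Theorem~\ref{thm:pred}(b) gives $\tr\Sigma_j\le\snr^{-\Lambda_j+o(1)}$.

We need a volume estimate of the kind used in~\cite{zhengtse03}. Let $X$ be a centered circular Gaussian vector with covariance between $\Sigma_0/2$ and $\Sigma_0$. For $0<\lambda\le1$,
\begin{equation}\label{eq:volume}
\mathbb P\big[\operatorname{dist}(X,\cO)^2\le\snr^{-\lambda+o(1)}\big]\le\snr^{-g(\lambda)+o(1)} .
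\end{equation}
To see this, discard the event $\|X\|>L$, whose probability is smaller than any power of $\snr$. For $\epsilon>0$, the set $\cO\cap\{\|x\|\le2L\}$ is covered by a bounded number of polydiscs $\{|x_t|^2\le\snr^{-\alpha_t+\epsilon}\text{ for all }t\}$, with $\alpha\in[0,1]^l$ and $\sum_t\alpha_t=\kappa$. The relevant neighborhood of such a polydisc has volume at most
\[
\snr^{-\sum_t\min\{\alpha_t,\lambda\}+l\epsilon+o(1)} .
\]
The sum is concave in $\alpha$, so it is smallest at a vertex of the constraint set. There it equals $g(\lambda)$, which proves~\eqref{eq:volume}. Taking $\lambda=1$ also gives $\mathbb P[X_j\in\cO]\le\snr^{-\kappa+o(1)}$.

Let $\hat X_j$ be the conditional mean of $X_j$. A Gaussian tail bound gives
\[
Q_j\le l\exp\big(-\operatorname{dist}(\hat X_j,\cO)^2/\tr\Sigma_j\big).
\]
If $\Lambda_j>0$, the covariance $\Sigma_0-\Sigma_j$ of $\hat X_j$ tends to $\Sigma_0$. For $q_{th}=\snr^{-d}$, \eqref{eq:volume} then yields
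\[
\mathbb P[Q_j>q_{th}]\le\snr^{-g(\Lambda_j)+o(1)} .
\]
This is trivial if $\Lambda_j=0$. By independence, the greedy rule has OP at most
\[
q_{th}+\mathbb P[X_{m+1}\in\cO]\prod_{j\le m}\mathbb P[Q_j>q_{th}] .
\]
Its exponent is at least $\kappa+\sum_jg(\Lambda_j)$, which can be made arbitrarily close to $d$.

\subsection{Resources With Few or Old Pilots}
Call $\cS$ \emph{light} if $\sum_{s\in\cS,\,s\le L^2}s^{-2/3}\le\frac12$.

\begin{lemma}\label{lem:light}
(a) If $\cS$ is light, then $\lambda_{\min}(\Sigma(\cS))\ge c$.

(b) If all ages in $\cS$ are at least $s_0\ge L^4$, then each diagonal entry of $\Sigma(\cS)$ is at least $1-Cs_0^{-1/8}$.
\end{lemma}
\begin{IEEEproof}
Let $f_0(x)=\prod_{k\ge1}\sin(a_kx)/(a_kx)$, where $a_k$ is proportional to $k^{-5/4}$ and $\sum a_k=\xi$. It is the Fourier transform of a probability density on $[-\xi,\xi]$. For large $|x|$, at least $c|x|^{4/5}$ factors have modulus at most $1/2$. Hence $|f_0(x)|\le Ce^{-|x|^{2/3}}$ on $\mathbb R$.

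(a) For a packet age $t$, take
\[
f(x)=\Pi_t(x)f_0(x-t)\prod_{s\in\cS,\,s\le L^2}\Big(1-\frac{x-t}{s-t}\Big).
\]
Since $\ln(1+y)\le y^{2/3}$ for $y\ge0$ and $s-t\ge s$, lightness gives $|f(x)|\le C(1+|x|)^{l-1}e^{-|x-t|^{2/3}/2}$. Thus $\|f\|\le C$ and $e^{2L}\sum_{s>L^2}|f(s)|^2\le C$. Also $f(t)=1$, and $f$ vanishes at the remaining pilots. Apply~\eqref{eq:dual} and~\eqref{eq:precision}.

(b) By stationarity it suffices to treat $h(0)$. The drop in its variance is its squared distance from the space~\eqref{eq:complement}. For any $F$, this is at most
\begin{equation}\label{eq:drop}
\int|F-1|^2S\,d\omega+e^{2L}\sum_{s\ge s_0}|f(s)|^2 .
\end{equation}
Let $\delta=s_0^{-1/4}$. Choose $FS$ to be the convolution of $S\one_{\{|\omega|\le\xi-\delta\}}$ with the density whose Fourier transform is $f_0(\delta^2x)$.

Since $|S'|\le C\delta^{-3/2}$ on $|\omega|\le\xi-\delta$, we have $|FS-S|\le C\delta^{1/2}$ on $|\omega|\le\xi-2\delta$. The rest of the band has $S$-mass at most $C\delta^{1/2}$, and $0\le F\le C$ there. So the first term of~\eqref{eq:drop} is at most $C\delta^{1/2}$.

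Finally, $|f(s)|\le|f_0(s/\sqrt{s_0})|$. The second term is therefore at most $Cs_0\exp(2s_0^{1/4}-s_0^{1/3})\le Cs_0^{-1/8}$.
\end{IEEEproof}

\subsection{Converse}
\emph{1) Posterior risks.} Fix a policy. By conditioning on its private randomness, we may assume that it is deterministic. At any stage, given the observations, the $X_j$ are independent Gaussian vectors with means $\hat X_j$ and covariances $\Sigma(\cS_j)$. Here $\cS_j$ is the set of ages at which $j$ has been sounded so far. Adaptivity does not affect this, because each choice is a function of earlier observations.

Let $\alpha$ be a vertex of $\{\alpha\in[0,1]^l:\sum_t\alpha_t=\kappa\}$. For a small $c_0\in(0,1)$, the polydisc
\[
\mathcal B=\{x:|x_t|^2\le c_0\snr^{-\alpha_t}\text{ for all }t\}
\]
lies in $\cO$ and has volume $c\,\snr^{-\kappa}$. Let $B_j>0$ be the current conditional probability that $X_j\in\mathcal B$. Condition on the coordinates one at a time and use Theorem~\ref{thm:pred}(a). This gives
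\begin{align}
B_j&\le\prod_t\min\Big\{1,\frac{\snr^{-\alpha_t}}{\lambda_{\min}(\Sigma(\cS_j))}\Big\}\nonumber\\
&\le L^C\,\snr^{-\kappa+g(\Lambda(\rho_{\cS_j}))}.\label{eq:Bupper}
\end{align}

\emph{2) Change of measure.} A resource becomes \emph{active} with the first pilot that makes its set of ages cease to be light. Whether a pilot does so is known before its value is observed. The sets $\cS_j$ are disjoint, so the number of active resources is at most
\begin{equation}\label{eq:count}
2\sum_{s\le L^2}s^{-2/3}\le6L^{2/3}.
\end{equation}
Let $B_j^-$ be the value of $B_j$ just before the activating pilot, and let $B_j^+$ be its final value. Set
\[
\Gamma=\prod_{j\ \rm active}B_j^+/B_j^- .
\]
This is a product of one factor per slot. The factor is the ratio of the new to the old $B_j$ if the sounded resource is active or is being activated. Otherwise it is one. Each factor has conditional mean one, so $d\tilde{\mathbb P}=\Gamma\,d\mathbb P$ is a probability law on the observations. A pilot that leaves its resource inactive has the same conditional law under $\tilde{\mathbb P}$ as under $\mathbb P$.

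\emph{3) Inactive resources.} We claim that, with $\tilde{\mathbb P}$-probability at least $\frac12$,
\begin{equation}\label{eq:good}
\|\hat X_j\|\le C(\ln L)^{3/2}
\end{equation}
for all $j$, at all stages at which $j$ is inactive.

For $b\ge0$, at most $2^b$ resources are sounded at ages in $[2^b,2^{b+1})$. Label them by order of first appearance in this range. Fix a label and a coordinate of the corresponding $\hat X_j$. Sum the changes in this coordinate over the pilots in the range that leave the resource inactive.

Under $\tilde{\mathbb P}$, this sum is a martingale with conditionally circular Gaussian increments. Each conditional variance is the corresponding drop in posterior variance. By Lemma~\ref{lem:light}(b), these variances total at most $\epsilon_b$, where $\epsilon_b=1$ for $2^b<L^4$ and $\epsilon_b=C2^{-b/8}$ otherwise.

Apply the exponential maximal inequality to the real and imaginary parts. The modulus of the sum ever exceeds $y$ with probability at most $4e^{-y^2/(2\epsilon_b)}$. Take $y_b=C\sqrt{(b+1)\epsilon_b}$ with $C$ large. The union bound over ranges, labels and coordinates is then at most $\frac12$. Since $\sum_by_b\le C(\ln L)^{3/2}$, the claim follows.

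On the event~\eqref{eq:good}, Lemma~\ref{lem:light}(a) bounds the posterior density of an inactive resource from below on $\mathcal B$. Hence, while $j$ is inactive,
\begin{equation}\label{eq:Blower}
B_j\ge\snr^{-\kappa}e^{-C\ln^3L}.
\end{equation}

\emph{4) The bound.} The OP is at least $\mathbb E[B_J^+]=\tilde{\mathbb E}[B_J^+/\Gamma]$. Put $B_J^-=B_J^+$ if $J$ is never activated. Whether or not $J$ is active,
\[
\frac{B_J^+}\Gamma=B_J^-\prod_{j\ {\rm active},\ j\ne J}\frac{B_j^-}{B_j^+}.
\]
The profiles $\rho_{\cS_j}$ in this product form an $(n-1)$-admissible family. By~\eqref{eq:Bupper}, \eqref{eq:count} and~\eqref{eq:Blower}, the right side is at least $\snr^{-d}\exp(-CL^{2/3}\ln^3L)$ on the event~\eqref{eq:good}. This proves~\eqref{eq:uniform}, and with it~\eqref{eq:dmt}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
Let $\phi(y)=\int_y^\infty p$ and $V_a(x)=\phi(a-x)$. Then $V_a=0$ for $x\le a-1$, $V_a>0$ for $x>a-1$, and $V_a=1$ for $x\ge a$. By~\eqref{eq:hilbert},
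\begin{equation}\label{eq:Va}
\cL V_a(x)=-\cH M(a-x)=K(x-a)-1\qquad(x>a-1).
\end{equation}
Define $b\in(0,1]$ by $N(b)=\min\{m\beta,N(1)\}$, and put
\[
W=\frac1\beta\int_0^bV_a\,\nu(a)\,da .
\]
Fubini's theorem gives $W(0)=\Delta(m\beta)/\beta$.

\subsection{Upper Bound}
Take an $m$-admissible family and write $U_j=U_{\rho_j}$. Summing~\eqref{eq:window} gives
\begin{equation}\label{eq:sum}
\sum_jU_j(x)\le\frac1\beta\int_0^\infty V_a(x)\nu(a)\,da .
\end{equation}
The right side equals $W(x)$ for $x\le b-1$. If $b=1$, taking $x=0$ finishes the proof.

If $b<1$, then $N(b)=m\beta$. Add zero profiles so that there are exactly $m$. On $\mathbb C$, define
\[
Z=\sum_{j=1}^m\max\{U_j,V_b\}-W,
\]
where the maxima are taken after harmonic extension. This function is subharmonic off $\mathbb R$. For real $x\le b-1$, \eqref{eq:sum} gives $Z\le0$. For $x\ge b$, we have $W=m$, so again $Z\le0$.

Let $x_0\in(b-1,b)$. On this interval, \eqref{eq:volterra} and~\eqref{eq:Va} give
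\[
\cL W=\beta^{-1}\one_{\{x>0\}}-m,\qquad \cL V_b=-1 .
\]
If $U_j(x_0)=0$, the $j$th maximum equals $V_b$ near $x_0$. Otherwise, both of its arguments satisfy $\cL(\cdot)\le\rho_j-1$ near $x_0$. So near $x_0$, $Z$ is a maximum of finitely many functions, each satisfying
\[
\cL(\cdot)\le\sum_j(\rho_j-1)-\cL W\le0 .
\]
Hence $Z$ is subharmonic near $x_0$. By (P), $Z\le0$, and $\sum_jU_j(0)\le W(0)$.

\subsection{Lower Bound}
Let $m'=\lfloor N(b)/\beta\rfloor\le m$. Define $a_j$ by $N(a_j)=j\beta$ for $0\le j\le m'$, and put $a_{m'+1}=b$. Let $\delta_j=a_j-a_{j-1}$ and $\epsilon_j=\phi(1-\delta_j)$. For $0\le\delta\le1$,
\[
\phi(1-\delta)=\delta^{3/2}\,\frac2\pi\int_0^1\sqrt{\frac s{1-\delta s}}\,ds\le\delta^{3/2}.
\]
Since $\nu$ is nonincreasing, $\delta_j\le\beta/\nu(1)$. Also $\sum_j\delta_j\le1$. Therefore
\begin{equation}\label{eq:loss}
\sum_{j\le m'+1}\epsilon_j\le\sqrt{\beta/\nu(1)} .
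\end{equation}

For $1\le j\le m'$ and $R>1$, set
\begin{align*}
\rho_j(x)&=\frac{\one_{(0,R)}(x)}\beta\int_{a_{j-1}}^{a_j}K(x-a)\nu(a)\,da,\\
\bar V_j&=\frac1\beta\int_{a_{j-1}}^{a_j}V_a\,\nu(a)\,da .
\end{align*}
By~\eqref{eq:volterra}, the $\rho_j$ are admissible. Each $\bar V_j$ is a weighted average of functions $V_a$, and $\bar V_j\le\epsilon_j$ on $(-\infty,a_j-1]$. Consider
\[
Z=\bar V_j-\epsilon_j-U_{\rho_j}-\operatorname{Re}\sqrt{(z+1)/R}.
\]
The real part of the principal square root is nonnegative, and harmonic off $(-\infty,-1]$.

At a real point where $Z>0$, we have $a_j-1<x<R$ and $U_{\rho_j}<1$. Near such a point, \eqref{eq:Va} and~\eqref{eq:EL} give $\cL\bar V_j=\rho_j-1\le\cL U_{\rho_j}$. So (P) applies, and
\[
\Lambda(\rho_j)\ge\bar V_j(0)-\epsilon_j-R^{-1/2}.
\]
The remaining interval $(a_{m'},b)$ is empty unless $b=1$. In that case it contributes at most $\phi(a_{m'})=\epsilon_{m'+1}$ to $W(0)$. Sum over $j$, let $R\to\infty$ and use~\eqref{eq:loss}. This proves~\eqref{eq:value}.

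\subsection{The Constants}
On $(0,1]$ we have $1+\frac x2-\frac{x^2}8\le\sqrt xK(x)\le1+\frac x2$. On the same interval, define the positive functions
\[
\nu_-(x)=\frac{1-x/2}{\pi\sqrt x},\qquad
\nu_+(x)=\frac{1-x/2+5x^2/24}{\pi\sqrt x}.
\]
Evaluating beta integrals gives
\[
K*\nu_-\le1-\frac{x^2}{32}\le1\le1+\frac{x^3}{96}-\frac{5x^4}{8192}\le K*\nu_+ .
\]
Convolve with $\nu$ and use~\eqref{eq:volterra}. This gives $\int_0^x\nu_-\le N(x)\le\int_0^x\nu_+$, that is,
\[
1-\frac x6\le\frac{\pi N(x)}{2\sqrt x}\le1-\frac x6+\frac{x^2}{24}.
\]
Setting $x=1$ bounds $N(1)$. Integrating the bounds on $N$ against $p$ gives~\eqref{eq:cstar}.

\subsection{Round Robin}
Let $\rho_0=1/(m\beta)>1$. Cycling through $m$ resources for $\lceil L^2\rceil$ slots satisfies~\eqref{eq:density} with $\rho=\rho_0\one_{(0,R)}$, for every fixed $R$. Let $U_R$ be the corresponding minimizer, and put $\lambda=\sup_RU_R(0)$. It suffices to show that $\lambda\ge1-m\beta$.

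Let $\Psi(R)$ be $\rho_0R$ minus the minimum of~\eqref{eq:energy}. Using $U_R$ as a competitor for the length $R-\delta$ gives
\[
\Psi(R)-\Psi(R-\delta)\le\rho_0\int_{R-\delta}^RU_R .
\]
By reflection and uniqueness, $U_R(R)=U_R(0)\le\lambda$. Sum over a fine partition, using~\eqref{eq:modulus} and $\Psi(0)=0$. This gives $\Psi(R)\le\rho_0\lambda R$.

On the other hand, take the trapezoid that equals one on $[0,R]$ and has ramps of unit length. Its double integral in~\eqref{eq:energy} is $O(\ln R)$, so $\Psi(R)\ge(\rho_0-1)R-O(\ln R)$. Letting $R\to\infty$ gives $\lambda\ge1-1/\rho_0=1-m\beta$.\hfill\IEEEQED

\end{document}
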